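\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\CD}{\mathrm{CD}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{Debiased Mutual Regression: Minimax Exponents for the\\ Chamfer Distance Between Nearby Smooth Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

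\begin{document}
\maketitle

\begin{abstract}
The Chamfer and Wasserstein distances between two samples carry an error that no amount of smoothness of the underlying manifolds removes. Qiao and Fan proposed to exploit smoothness by regressing each sample on the other. We determine how much can be gained. Two unknown closed $d$-dimensional manifolds of H\"older smoothness $\beta$, with $d\ge2$ and $\beta\ge3$, lie within a small fixed Hausdorff distance of each other, and $n$ noiseless points are drawn uniformly from each. We prove that, up to logarithmic factors, the minimax error for their $L^p$ Chamfer distance, $1\le p\le2$, is $n^{-\beta/d-\gamma}$. Here $\gamma=\beta/(2\beta+1)$ for $d=2$ and $\gamma=1/d$ for $d\ge3$, except that $\gamma=\beta/(4\beta+d-4)$ when $p=2$ and $d\ge5$. In this last case our upper bound requires $d\le2(\beta-1)(\beta-2)$. Since neither manifold can be located with Hausdorff error below $n^{-\beta/d}$, their distance can be measured polynomially more accurately than the manifolds themselves. The rate is attained by a debiased form of mutual regression. We also prove that the gain disappears for the Hausdorff distance, for unknown bounded sampling densities, and, in ambient dimension at least $2d+2$, for manifolds that need not be close.
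\end{abstract}

\section{Introduction}
\label{sec: intro}
Comparing two point clouds is a basic step in generative modeling, shape reconstruction and clustering. The points often lie on low-dimensional manifolds, and no correspondence between the clouds is given. What one wants to know is how far apart the manifolds are, and the samples only serve to find this out.

The Chamfer distance is a standard measure for this purpose \citep{fan2017,bakshi2023}. It averages the distance from a point of one set to the other set, in both directions. It is usually computed directly from the samples, and then it ignores smoothness. Indeed, let both samples consist of $n$ uniform points on the same $d$-dimensional manifold. A given point is within distance $s$ of the other sample with probability $O(ns^d)$. The sample Chamfer distance is therefore at least of order $n^{-1/d}$, although the true value is zero. The sample Wasserstein distance is at least as large.

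The mutual regression distance (MRD) of \citet{qiao2025} was introduced to make use of smoothness. Its principle is that a point on one smooth manifold can be predicted from points on a nearby manifold, so that the errors of two opposite regressions quantify the dissimilarity. Qiao and Fan proved pseudometric and perturbation properties and reported good empirical results. They did not study how accurately regression, or any other method, can recover a distance between the manifolds.

Manifold estimation supplies a first answer. A manifold of integer smoothness $\beta$ can be reconstructed with Hausdorff error $(\log n/n)^{\beta/d}$, and this is optimal up to the logarithm \citep{aamari2019}. Comparing two reconstructions gives the same accuracy for the distance. To our knowledge this is the best guarantee available so far.

In this work we show that reconstruction is not the limit, and we find the limit. Put
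\begin{equation}\label{eq:gamma}
\gamma=\begin{cases}
\beta/(2\beta+1), & d=2,\\
\beta/(4\beta+d-4), & d\ge5\text{ and }p=2,\\
1/d, & \text{all other }d\ge3,\ 1\le p\le 2.
\end{cases}
\end{equation}
All our results concern noiseless samples from closed manifolds with $d\ge2$ and $\beta\ge3$, and $1\le p\le2$.
\begin{itemize}
\item We construct a debiased mutual regression estimator of the $L^p$ Chamfer distance. For uniformly sampled manifolds within a small fixed Hausdorff distance, its error is $n^{-\beta/d-\gamma}$ up to logarithms. When $p=2$ and $d\ge5$ we also assume $d\le2(\beta-1)(\beta-2)$ (Theorem \ref{thm:upper}).
\item We prove a matching lower bound for all estimators, up to logarithms (Theorem \ref{thm:lower}).
\item We show that the minimax exponent falls back to $\beta/d$ for the Hausdorff distance and for unknown bounded densities. In ambient dimension at least $2d+2$, it also does so when closeness is not assumed (Theorem \ref{thm:limits}).
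\end{itemize}

\textbf{Notations}\hspace{1em} We write $\|\cdot\|$ for the Euclidean or operator norm, $B(x,s)$ for a ball, and $d_H$ for the Hausdorff distance. Let $\ell=\lceil\beta\rceil-1$. The $C^\beta$ norm bounds the derivatives up to order $\ell$ and the $(\beta-\ell)$-H\"older constants of those of order $\ell$. The constants $c,C$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the fixed parameters $d,m,\beta,L,p$. The sample size $n$ is always sufficiently large.

\section{Preliminaries and Related Work}
\label{sec: preliminaries}
\paragraph{Manifold model} Fix $m>d\ge2$ and $\beta\ge3$. Let $\cM$ consist of the nonempty compact $d$-dimensional submanifolds $M\subset B(0,L)\subset\R^m$, without boundary and with reach at least $1/L$, that have the following property. For each $x\in M$, inside $B(x,1/L)$ the set $M$ is the graph over $x+T_xM$ of a function with $C^\beta$ norm at most $L$. We denote the uniform probability measure on $M$ by $\mu_M$.

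\paragraph{Chamfer distance} For $M,M'\in\cM$, the directed and symmetric Chamfer distances are
\[
D_p(M,M')=\Big(\int\dist(x,M')^p\,d\mu_M(x)\Big)^{1/p},\qquad
\CD_p(M,M')=\Big(\tfrac12D_p(M,M')^p+\tfrac12D_p(M',M)^p\Big)^{1/p}.
\]
The values used in practice are $p=1$ and $p=2$.

\paragraph{Minimax risk} We observe independent points $X_1,\dots,X_n\sim\mu_M$ and $Y_1,\dots,Y_n\sim\mu_{M'}$. For a fixed $\rho>0$, let
\[
\mathcal R_n=\inf_{\widehat T}\ \sup_{M,M'\in\cM,\ d_H(M,M')\le\rho}\ \E\big|\widehat T-\CD_p(M,M')\big|.
\]
The two manifolds may cross, touch, or coincide on large regions.

Minimax manifold estimation was developed by \citet{genovese2012} and \citet{aamari2019}. \citet{divol2022} and \citet{tang2022} estimate measures on an unknown manifold. \citet{cheng2021} analyze kernel tests for two densities on a common manifold. \citet{arias2018} formulate a testing problem for uniform distributions on two different manifolds and leave it aside. Our target is the numerical value of the distance.

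Several of our tools come from functional estimation. Corrections whose bias is a product of two approximation errors go back to \citet{bickel1988} and \citet{robins2008}. The closest works in technique are \citet{dobriban2026} and \citet{aronow2026}, who estimate a noise variance in random-design regression. They apply a local polynomial correction to pairs of unusually close points, and this two-scale idea also underlies our estimator. The lower bound of Aronow and Lopatto uses cardinal polynomials at random points, and our Lemma \ref{lem:cardinal} is a short variant of their interpolation estimate. We also use the random signs of \citet{ingster1987}, the moment matching of \citet{lepski1999}, who found the special role of even $p$ for $L^p$ norms in white noise, and the type of prior used by \citet{wu2019} for support size.

From \citet{qiao2025} we take the principle of regressing in both directions. Our estimator is not their MRD, and we make no claim about the convergence rate of MRD.

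\section{Debiased Mutual Regression}
\label{sec: method}
We first fit each manifold and express the distance through the two residual fields. We then regress each residual sample at the locations of the other. It suffices to estimate $D_p(M,M')$, because the samples can be exchanged.

\subsection{Fitting the manifolds}
Let $r=(A_0\log n/n)^{1/d}$ with a large constant $A_0$, and fix a finite $r^\beta$-net of $(\cM,d_H)$. Split each sample into halves. Let $\hM$ be the first member of the net that passes within $r^\beta$ of every point in the first half of the $X_i$ and lies within $2r$ of this set of points. Define $\hM'$ from the $Y_j$ in the same way.

\begin{lemma}[Accuracy of the fit]\label{lem:fit}
With probability at least $1-n^{-\beta}$, the fit $\hM$ exists and $d_H(\hM,M)\lesssim r^\beta$. This remains true if the $X_i$ have any density between $1/3$ and $3$ with respect to $\mu_M$.
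\end{lemma}
This is the known reconstruction rate, and we include a proof for our class. From now on we condition on fits with this accuracy. Let $\pi,\pi'$ be the nearest-point projections onto $\hM,\hM'$, and let $V(x)=x-\pi'(x)$. Let $H$ be the trace of the second fundamental form of $\hM$.

\begin{lemma}[Residual representation]\label{lem:geometry}
There is a constant $\rho_0>0$ such that the following statements hold.
\begin{itemize}
\item[(i)] The map $\pi:M\to\hM$ is a diffeomorphism. Its inverse is $z\mapsto z+e(z)$, where $\|e\|\lesssim r^\beta$ and $\operatorname{Lip}(e)\lesssim r^{\beta-1}$. The Jacobian of the inverse is $1-\eta+O(r^{2\beta-2})$, where $\eta=\langle H,e\rangle$.
\item[(ii)] Let $z\in\hM$ and $s\le r$. On $\hM\cap B(z,s)$, the field $e$ is within $O(s^\beta+r^{2\beta-1})$ of a polynomial of degree at most $2\ell$ in the tangent coordinates at $z$.
\item[(iii)] Let $e',\eta'$ be the corresponding objects for $M'$ and $\hM'$. If $d_H(M,M')\le\rho_0$, then $\pi':\hM\to\hM'$ is a diffeomorphism with bounded bi-Lipschitz constant, $\nabla V$ is bounded on $\hM$, and for $z\in\hM$,
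\[
\dist(z+e(z),M')=\big\|V(z)+\nabla V(z)e(z)-e'(\pi'z)\big\|+O(r^{2\beta-2}).
\]
\end{itemize}
\end{lemma}

We move everything to $\hM$ and write $\mu=\mu_{\hM}$. Put $\lambda=C_0r^\beta$ and
\[
a=e/\lambda,\qquad a'=(e'\circ\pi')/\lambda,\qquad G(z;v,v')=V(z)/\lambda+\nabla V(z)v-v'.
\]
The rescaled gap at $z$ is $G(z)=G(z;a(z),a'(z))$. We choose $C_0$ so that $\|G(z)-V(z)/\lambda\|\le1$.

Index the second halves by $1\le i,j\le n'=\lfloor n/2\rfloor$. Let $x_i=\pi(X_i)$, and let $y_j\in\hM$ solve $\pi'(y_j)=\pi'(Y_j)$. The residuals $a(x_i)$ and $a'(y_j)$ are observed. So are the weights
\[
W_i=1+\eta(x_i),\qquad W'_j=\big(1+\eta'(\pi'y_j)\big)/q(y_j),
\]
where $q\asymp1$ is the $\mu$-density of the pullback of $\mu_{\hM'}$ under $\pi'|_{\hM}$. By Lemma \ref{lem:geometry}(i), for integrable $f$,
\begin{equation}\label{eq:weights}
\E\,W_if(x_i)=\kappa\int f\cdot\big(1+O(r^{2\beta-2})\big)d\mu,\qquad \kappa=\frac{\vol\hM}{\vol M}=1+O(r^\beta).
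\end{equation}
The same holds for $W'_j$ and $y_j$, with a constant $\kappa'=1+O(r^\beta)$.

\subsection{Mutual regression statistic}
The gap involves both residuals at the same point, but they are never observed together. Fix $\delta\in(0,1]$ and let $s=r\delta$. Consider the polynomials of degree at most $2\ell^2$ in the tangent coordinates at $z$, as a subspace of $L^2(\hM\cap B(z,s),\mu)$. Let $K(z,\cdot)$ represent evaluation at $z$ in this subspace, extended by zero. These are the weights of local polynomial regression. Define $K'(z,\cdot)$ likewise on $\{y:\|\pi'y-\pi'z\|\le s\}$, using the tangent coordinates of $\pi'y$ at $\pi'z$.

In both coordinate systems $\mu$ has a density of order one. Hence both kernels are $O(s^{-d})$ and vanish beyond distance $Cs$. On their supports, $\|a(x)-a(z)\|$ and $\|a'(y)-a'(z)\|$ are at most $C_1\delta$ for a constant $C_1$.

\begin{definition}[Debiased mutual regression]
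For a function $\psi(z;v,v')$, let $U(\psi,\delta)=(n')^{-2}\sum_{i,j}W_iW'_j\,h(x_i,y_j)$, where
\begin{align*}
h(x,y)={}&K'(x,y)\,\psi(x;a(x),a'(y))+K(y,x)\,\psi(y;a(x),a'(y))\\
&-\int K(z,x)K'(z,y)\,\psi(z;a(x),a'(y))\,d\mu(z).
\end{align*}
\end{definition}
The first term regresses the second sample at the locations of the first, and the second term does the reverse. The third term cancels both first-order biases and leaves only their product.

\begin{lemma}[Error of mutual regression]\label{lem:U}
Let $r^{\beta-1}\le\delta\le t\le1$. Suppose that whenever $\|v-a(z)\|\le C_1\delta$ and $\|v'-a'(z)\|\le C_1\delta$, we have $|\psi(z;v,v')|\le\Psi(z)$, and the derivatives of order $j$ in $(v,v')$ are bounded by $A(z)t^{-j}$ for $2\le j\le2\ell+2$. Then
\[
\E\Big|U(\psi,\delta)-\kappa\kappa'\!\int\psi(z;a(z),a'(z))\,d\mu\Big|
\lesssim\Big(\frac{\delta^\beta}{t^\beta}+\frac{r^{\beta-1}}{t}\Big)^2\|A\|_{L^1(\mu)}+\Big(\frac{r^{d/2}}{\delta^{d/2}}+r^{2\beta-2}\Big)\|\Psi\|_{L^2(\mu)}.
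\]
\end{lemma}

\subsection{The estimator}
Where the fitted gap is large, we subtract it as a control variate. Set
\[
Z(z)=\|V(z)/\lambda\|^p\,\one\{\|V(z)\|\ge4\lambda\},\qquad \bar Z=\int Z\,d\mu,\qquad
U_0=\bar Z-\frac1{n'}\sum_i\big(Z(x_i)-\bar Z\big)\eta(x_i).
\]
Small gaps call for smaller bandwidths than large ones, so we split $\|\cdot\|^p$ into levels. Fix a smooth $\zeta:\R^m\to[0,1]$ that is $0$ on $B(0,1)$ and $1$ outside $B(0,2)$. Put
\[
\varphi_1(v)=\|v\|^p\zeta(v),\qquad \varphi_t(v)=\|v\|^p\big(\zeta(v/t)-\zeta(v/(2t))\big)\quad(t=\tfrac12,\tfrac14,\dots).
\]
Algorithm \ref{alg:main} combines these pieces, with a small constant $c_0>0$. If a fit fails to exist, or one of the objects above is undefined, it returns zero.

\begin{algorithm}[!ht]
\caption{Estimating $D_p(M,M')$ by debiased mutual regression}
\label{alg:main}
\begin{algorithmic}[1]
\Require $\{X_i\}_{i=1}^n$, $\{Y_j\}_{j=1}^n$, $d$, $\beta$, $L$, $p$
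\State Fit $\hM$ and $\hM'$ on the first halves, and set $\varepsilon=r^{d\gamma}$.
\If{$p=2$ and $d\ge5$}
\State $T=U_0+U(\|G\|^2-Z,\ \varepsilon^{1/\beta})$
\Else
\State For dyadic $t\in[\varepsilon,1]$, set $\psi_t=\varphi_t(G)-Z\one\{t=1\}$ and $\delta_t=c_0t(\varepsilon/t)^{1/(2\beta)}$.
\State $T=U_0+\sum_tU(\psi_t,\delta_t)$
\EndIf
\Ensure $\min\{\lambda\max(T,0)^{1/p},\,2L\}$
\end{algorithmic}
\end{algorithm}

We run the algorithm in both directions and combine the two outputs as in the definition of $\CD_p$. The result is denoted by $\widehat{\CD}_p$.

\section{Theoretical Analysis}
\label{sec: theory}
Throughout this section $m>d\ge2$, $\beta\ge3$ and $1\le p\le2$. The exponent $\gamma$ is given by \eqref{eq:gamma}, and $\rho_0$ is the constant of Lemma \ref{lem:geometry}.

\begin{theorem}[Upper bound]\label{thm:upper}
If $p=2$ and $d\ge5$, assume that $d\le2(\beta-1)(\beta-2)$. Then for all $M,M'\in\cM$ with $d_H(M,M')\le\rho_0$, under uniform sampling,
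\[
\E\big|\widehat{\CD}_p-\CD_p(M,M')\big|\lesssim\Big(\frac{\log n}{n}\Big)^{\beta/d+\gamma}\log n .
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
There is $L_0=L_0(d,\beta)$ such that for $L\ge L_0$ and every fixed $\rho>0$,
\[
\mathcal R_n\gtrsim n^{-\beta/d-\gamma}/\log n .
\]
\end{theorem}

Under the assumptions of both theorems, and for $0<\rho\le\rho_0$, the minimax exponent is therefore $\beta/d+\gamma$. The proof of Theorem \ref{thm:lower} shows where the different values of $\gamma$ come from. For $d=2$, the hardest manifolds are about $n^{-\beta/d}$ apart, and the difficulty is a hidden correlation between their fine ripples. For $d\ge3$, the hardest manifolds nearly coincide.

\begin{example}
Take two nearby closed surfaces in $\R^3$ with $\beta=3$. The sample Chamfer distance has worst-case error at least of order $n^{-1/2}$. Up to logarithms, comparing two optimal reconstructions guarantees $n^{-3/2}$, while the minimax error is $n^{-27/14}$.
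\end{example}

The next theorem shows that averaging, uniform sampling and closeness each matter.

\begin{theorem}[When the gain disappears]\label{thm:limits}
Let $L\ge L_0$ and $\rho>0$. Change the definition of $\mathcal R_n$ in any one of the following ways.
\begin{itemize}
\item[(i)] Replace $\CD_p$ by $d_H$.
\item[(ii)] Keep the target $\CD_p$, but let the samples have unknown densities between $1/3$ and $3$ with respect to $\mu_M$ and $\mu_{M'}$.
\item[(iii)] Remove the constraint $d_H(M,M')\le\rho$, and suppose $m\ge2d+2$.
\end{itemize}
Then the minimax risk is $n^{-\beta/d+o(1)}$.
\end{theorem}

\section{Conclusion}
For nearby, uniformly sampled smooth manifolds, regressing the two samples on each other measures their Chamfer distance beyond the accuracy of reconstruction. Under the assumptions of Theorems \ref{thm:upper} and \ref{thm:lower}, no estimator improves the exponent. We have not determined the logarithmic factors, nor the exponent for curves, for $\beta<3$, or for $p=2$ with $d>2(\beta-1)(\beta-2)$. The estimator needs $d,\beta,L$ and noiseless data. Its first step searches a net, so our guarantees are statistical and not computational.

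\appendix

\section{Proofs for Lemmas \ref{lem:fit} and \ref{lem:geometry}}
Members of $\cM$ have volume of order one, and their balls of small radius $s$ have volume of order $s^d$. By the implicit function theorem, the nearest-point projection has bounded $C^{\beta-1}$ norm on the tube of radius $1/(2L)$. In particular, its derivative is Lipschitz. Theorem 4.18 of \citet{federer1959} gives
\begin{equation}\label{eq:federer}
\dist(\tilde y-y,T_yM)\le\tfrac L2\|\tilde y-y\|^2\qquad(y,\tilde y\in M).
\end{equation}

\paragraph{Common charts} Let $M_1,M_2\in\cM$ with $d_H(M_1,M_2)\le\varrho\le3\rho_0$, and let $z\in M_1$. Applying \eqref{eq:federer} to points at distance $\sqrt\varrho$ from $z$ shows that $T_zM_1$ makes an angle $O(\sqrt\varrho)$ with the tangent space of $M_2$ at the point nearest to $z$. For small $\rho_0$, both manifolds are therefore graphs over $z+T_zM_1$ in a ball of constant radius, of functions $f_1,f_2$ with bounded $C^\beta$ norms. Their difference $w=f_2-f_1$ satisfies
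\begin{equation}\label{eq:w}
\|w\|\lesssim\varrho,\qquad\|\nabla w\|\lesssim\varrho^{1-1/\beta}.
\end{equation}
The second bound follows from the first by Taylor expansion on balls of radius $\varrho^{1/\beta}$.

Near $z$, the normal space of $M_1$ at $z$ meets $M_2$ transversally at the single point $z+e(z)=(0,w(0))$. So the projection $M_2\to M_1$ is a diffeomorphism. Let $S$ be the shape operator of $M_1$ in the direction $e(z)$, so that $\|S\|\lesssim\varrho$. Since $e$ is a normal field, the tangential part of its differential is $-S$. The differential of $z\mapsto z+e(z)$ takes values in the graph of $\nabla w(0)$, so it equals
\begin{equation}\label{eq:diff}
v\longmapsto\big((I-S)v,\ \nabla w(0)(I-S)v\big).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:fit}]
Cover $M$ by $O(r^{-d})$ balls of radius $r/2$ centered on $M$. Each has probability at least $cr^d$. For large $A_0$, the half-sample is thus $r$-dense in $M$ with probability at least $1-n^{-\beta}$. On this event the net member nearest to $M$ qualifies, and every qualifying $\hM$ satisfies $d_H(\hM,M)\le2r$.

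Take a common chart centered at any point of either manifold. There $w=O(r^\beta)$ on an $r$-dense set. Let $P$ be the Taylor polynomial of $w$ of degree $\ell$ at the center. On a ball of radius $Rr$ we have $\sup\|\nabla P\|\le C\sup\|P\|/(Rr)$. Hence $\sup\|P\|\le C_Rr^\beta+(C/R)\sup\|P\|$. A large constant $R$ gives $\|w(0)\|\lesssim r^\beta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:geometry}]
(i) Use $M_1=\hM$, $M_2=M$ and $\varrho\asymp r^\beta$. Equations \eqref{eq:w} and \eqref{eq:diff} give the bounds on $e$. The Gram matrix of \eqref{eq:diff} is $(I-S)^2+O(r^{2\beta-2})$, and $\operatorname{tr}S=\langle H,e\rangle$. This gives the Jacobian.

(ii) Write $z(u)=(u,f_1(u))$ and $z(u)+e(z(u))=(\tilde u,f_2(\tilde u))$. Then $\|\tilde u-u\|\lesssim r^\beta$ and
\[
e(z(u))=z(\tilde u)-z(u)+(0,w(\tilde u)).
\]
Apply the orthogonal projector $Q(u)$ onto the normal space at $z(u)$. By \eqref{eq:federer} and \eqref{eq:w},
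\[
e(z(u))=Q(u)(0,w(u))+O(r^{2\beta-1}).
\]
The function $Q$ has bounded $C^{\beta-1}$ norm. Replacing $Q$ and $w$ by their Taylor polynomials costs $O(s^{\beta-1}r^\beta+s^\beta)$, which proves the claim.

(iii) The first assertion is \eqref{eq:diff} with $M_1=\hM'$ and $M_2=\hM$. The bound on $\nabla V$ is the regularity of the projection. Let $x=z+e(z)$, $y=\pi'x+e'(\pi'x)\in M'$ and $v=x-y$. The vector $v$ is normal to $\hM'$ at $\pi'x$. By \eqref{eq:w}, its component in $T_yM'$ is $O(r^{\beta-1}\|v\|)$. For any $\tilde y\in M'$, inequality \eqref{eq:federer} yields
\[
\|x-\tilde y\|^2\ge\|v\|^2-Cr^{\beta-1}\|v\|\|\tilde y-y\|+(1-L\|v\|)\|\tilde y-y\|^2\ge(1-Cr^{2\beta-2})\|v\|^2,
\]
because $L\|v\|\le1/2$ for small $\rho_0$. Thus $\dist(x,M')=\|v\|+O(r^{2\beta-2})$. Finally, $v=V(x)-e'(\pi'x)$, where $V(x)=V(z)+\nabla V(z)e(z)+O(r^{2\beta})$ and $e'(\pi'x)=e'(\pi'z)+O(r^{2\beta-1})$.
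\end{proof}

\section{Proof for Lemma \ref{lem:U}}
\begin{proof}
We begin with the bias. Define
\[
\mathcal E_zf=f(a(z))-\int K(z,x)f(a(x))\,d\mu(x),
\]
and define $\mathcal E'_z$ with $a',K'$. Expanding the tensor product gives
\begin{equation}\label{eq:bias}
\iint h\,d\mu\,d\mu=\int\Big(\psi(z;a(z),a'(z))-(\mathcal E_z\otimes\mathcal E'_z)\psi(z;\cdot,\cdot)\Big)d\mu(z).
\end{equation}
By Lemma \ref{lem:geometry}(ii), on the support of $K(z,\cdot)$ the function $a-a(z)$ is within $O(\delta^\beta+r^{\beta-1})$ of a polynomial $P$ of degree at most $2\ell$ that vanishes at $z$. Both $a-a(z)$ and $P$ are $O(\delta)$ there. For a multi-index $\nu$ with $1\le|\nu|\le\ell$, the kernel integrates $P^\nu$ to zero. Therefore
\[
\Big|\int K(z,x)(a(x)-a(z))^\nu d\mu(x)\Big|\lesssim\delta^{|\nu|-1}(\delta^\beta+r^{\beta-1}).
\]
Expand $f$ to degree $\ell$ at $a(z)$ and use $\delta\le t\le1$. We obtain
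\[
|\mathcal E_zf|\lesssim\Big(\frac{\delta^\beta}{t^\beta}+\frac{r^{\beta-1}}t\Big)\sum_{j=1}^{\ell+1}t^j\sup_{B(a(z),C_1\delta)}\|\nabla^jf\|.
\]
The same holds for $\mathcal E'_z$. Applying the two bounds in succession controls the last term of \eqref{eq:bias} by the first term in the lemma.

Next, let $\mathcal Af(x)=s^{-d}\int_{B(x,Cs)}f\,d\mu$. This operator is bounded on $L^2(\mu)$ by Schur's test. The kernel bounds give
\[
|h(x,y)|\lesssim s^{-d}\,\one\{\|x-y\|\le Cs\}\big(\Psi(x)+\Psi(y)+\mathcal A\Psi(x)\big).
\]
Hence $\|h\|_2^2\lesssim s^{-d}\|\Psi\|_2^2$, and both marginals of $|h|$ have $L^2$ norm $O(\|\Psi\|_2)$. By \eqref{eq:weights},
\[
\E U=\kappa\kappa'\iint h\,d\mu\,d\mu+O(r^{2\beta-2}\|\Psi\|_2).
\]
The weights and the densities of $x_i,y_j$ are bounded. Summands that share no observation are independent. Since $n^{-1}\le r^d$, it follows that
\[
\operatorname{Var}U\lesssim(n^{-1}+n^{-2}s^{-d})\|\Psi\|_2^2\lesssim(r/\delta)^d\|\Psi\|_2^2.\qedhere
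\]
\end{proof}

\section{Proof for Theorem \ref{thm:upper}}
\begin{proof}
The output is bounded, so the exceptional event of Lemma \ref{lem:fit} contributes $O(n^{-\beta})$. Condition on accurate fits. The assumptions give $d\gamma\le\beta-2$; for $p=2$ and $d\ge5$ this is exactly $d\le2(\beta-1)(\beta-2)$. Also $\gamma\le1/2$. Thus
\begin{equation}\label{eq:eps}
\varepsilon\ge r^{\beta-2},\qquad\varepsilon\ge n^{-1/2}.
\end{equation}
Write $g(z)=\|G(z)\|$, and let $\tilde\mu$ be the law of $x_i$. With $\bar\eta=\int\eta\,d\mu$, Lemma \ref{lem:geometry}(i) gives
\begin{equation}\label{eq:density}
d\tilde\mu/d\mu=1-\eta+\bar\eta+O(r^{2\beta-2})=1+O(r^\beta).
\end{equation}
Let $\Delta=\|g\|_{L^p(\tilde\mu)}$. By Lemma \ref{lem:geometry}(iii) and \eqref{eq:eps},
\begin{equation}\label{eq:target}
D_p(M,M')=\lambda\Delta+O(\lambda\varepsilon).
\end{equation}
We will use the following three bounds, with $0^0=1$:
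\begin{equation}\label{eq:three}
|g^p-Z|\lesssim g^{p-1},\qquad Z\lesssim r^{-\beta}g^{p-1},\qquad\|g^{p-1}\|_{L^2(\mu)}\lesssim\Delta^{p-1}.
\end{equation}
The first two follow from $\|G-V/\lambda\|\le1$ and $\|V\|\lesssim1$. The last holds because $2(p-1)\le p$.

\emph{The control variate.} By \eqref{eq:density},
\[
\int Z\,d\tilde\mu=\bar Z-\int(Z-\bar Z)\eta\,d\mu+O(r^{2\beta-2}\bar Z)=\E U_0+O(r^{2\beta-2}\bar Z).
\]
The standard deviation of $U_0$ is $O(r^\beta n^{-1/2}\|Z\|_2)$. Therefore
\begin{equation}\label{eq:U0}
\E\Big|U_0-\int Z\,d\tilde\mu\Big|\lesssim(r^{\beta-2}+n^{-1/2})\Delta^{p-1}\lesssim\varepsilon\Delta^{p-1}.
\end{equation}

Put $\varepsilon'=\varepsilon\log n$. We claim that in both branches of the algorithm,
\begin{equation}\label{eq:claim}
\E\Big|T-U_0-\kappa\kappa'\int(g^p-Z)\,d\mu\Big|\lesssim\varepsilon'(\Delta+\varepsilon')^{p-1}.
\end{equation}

\emph{The multilevel branch.} Here $d\gamma\le1$, so $\varepsilon\ge r$ and $\delta_t\ge c_0\varepsilon\ge r^{\beta-1}$. Choose $c_0$ so small that $\|G(z;v,v')-G(z)\|\le t/2$ for all $(v,v')$ considered in Lemma \ref{lem:U}. For these arguments $\psi_t$ vanishes unless $g(z)\ge t/2$.

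For $t<1$, all derivatives of $\varphi_t$ of order $j\ge0$ are $O(t^{p-j})$. For $t=1$ this holds for $j\ge2$, since $p\le2$. Moreover $|\psi_1|\lesssim g^{p-1}$. This follows from the mean value theorem when $\|V\|\ge4\lambda$, and otherwise $\psi_1$ is bounded and vanishes for $g<1/2$. Lemma \ref{lem:U} thus applies at every level with $A=\Psi=Ctg^{p-1}$.

We have $(\delta_t/t)^\beta\le(\varepsilon/t)^{1/2}$ and $r^{\beta-1}/t\le(\varepsilon/t)^{1/2}$. So the error at level $t$ is at most a constant times
\[
\Big(\varepsilon+t\,(r/t)^{d/2}(t/\varepsilon)^{d/(4\beta)}\Big)\Delta^{p-1}.
\]
The second summand is a power of $t$, so it is largest at $t=\varepsilon$ or $t=1$. At $t=\varepsilon$ it is at most $\varepsilon$ because $r\le\varepsilon$. At $t=1$ it is at most $\varepsilon$ provided $\gamma\le2\beta/(4\beta+d)$. This holds with equality for $d=2$. It holds for $d\ge3$ because $2\beta d\ge4\beta+d$. There are $O(\log n)$ levels, and $\sum_t\varphi_t(v)=\|v\|^p+O(\varepsilon^p)$. This proves \eqref{eq:claim}.

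\emph{The quadratic branch.} Now $\delta=\varepsilon^{1/\beta}$ satisfies $\delta^{4\beta+d-4}=r^d$. Hence $(r/\delta)^{d/2}=\delta^{2\beta-2}\le\varepsilon$. For the arguments in Lemma \ref{lem:U}, the function $\|G\|^2-Z$ is $O(g)$ when $\|V\|\ge4\lambda$. Otherwise it is at most $(g+C\delta)^2\lesssim g+\delta^2$. Apply the lemma with $t=1$, $A=C$ and $\Psi=C(g+\delta^2)$. By \eqref{eq:eps}, the error is at most a constant times
\[
(\delta^\beta+r^{\beta-1})^2+(\delta^{2\beta-2}+r^{2\beta-2})(\Delta+\delta^2)\lesssim\varepsilon^2+\varepsilon\Delta .
\]
This proves \eqref{eq:claim} again.

\emph{Conclusion.} By \eqref{eq:density} and \eqref{eq:three}, replacing $\kappa\kappa'\mu$ by $\tilde\mu$ in \eqref{eq:claim} costs $O(r^\beta\Delta^{p-1})$. Together with \eqref{eq:U0}, this gives $\E|T-\Delta^p|\lesssim\varepsilon'(\Delta+\varepsilon')^{p-1}$. Now
\[
\big|\max(T,0)^{1/p}-\Delta\big|\le\min\big\{|T-\Delta^p|^{1/p},\ \Delta^{1-p}|T-\Delta^p|\big\}.
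\]
Use the first bound and Jensen's inequality if $\Delta\le\varepsilon'$, and the second bound otherwise. The expectation is $O(\varepsilon')$ in both cases. By \eqref{eq:target}, the directed distance is estimated with error $O(\lambda\varepsilon')$, which is the stated rate. Finally, $\CD_p$ is a Lipschitz function of the two directed distances.
\end{proof}

\section{Proof for Theorem \ref{thm:lower}}
\label{app:lower}
We use two priors on pairs of manifolds. Suppose the resulting laws of the data are within $1/4$ in total variation. Suppose also that, with probability tending to one under the respective priors, the target lies in two deterministic sets at distance $\tau$ from each other. Any estimator then gives a test by choosing the nearer set. Since no test is reliable, the minimax risk is at least $c\tau$.

\subsection{Reduction to independent cells}
Fix a closed $C^\infty$ hypersurface $M_0\subset\R^{d+1}\subset\R^m$ that meets $(-1,2)^d\times(-1,1)$ exactly in $(-1,2)^d\times\{0\}$. For $f$ supported in $[0,1]^d$, obtain $M_f$ by replacing the flat piece with the graph of $f$. In this appendix $r\asymp n^{-1/d}$, and $1/r$ is an integer. All our functions have $C^\beta$ norm at most $C(d,\beta)$, size $O(r^\beta)$ and slope $O(r^{\beta-1})$. The pairs $(M_f,M_{f'})$ are then admissible for $L\ge L_0$. The distance to a graph is comparable to the vertical distance within a factor $(1+\text{slope}^2)^{1/2}$, so
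\begin{equation}\label{eq:flat}
\CD_p(M_f,M_{f'})^p=\frac{1+O(r^{2\beta-2})}{\vol M_0}\int|f-f'|^p .
\end{equation}

For each sample, draw a Poisson process of \emph{proposals} on $M_0$ with intensity $8n/\vol M_0$. Lift a proposal of the first sample to $M_f$, and accept it with probability $\frac12(1+\|\nabla f\|^2)^{1/2}$. Treat the second sample in the same way with $f'$. Given their number, the accepted points are independent and exactly uniform on their manifold. With probability tending to one each sample has at least $n$ of them. It therefore suffices to bound the information in this experiment, even with all lifted proposals and acceptance marks revealed.

Divide $[0,1]^d$ into cells of side $r$. The number $k$ of proposals in a cell is Poisson with mean $\Lambda=16nr^d/\vol M_0$. We choose $r$ so that $\Lambda\asymp1$ is sufficiently small. The \emph{design} of a cell consists of the locations $u_1,\dots,u_k$, rescaled to $[-\frac12,\frac12]^d$, and their sample labels. Its law does not depend on the manifolds.

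For a polynomial, let $\|\cdot\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

\begin{lemma}[Cardinal polynomials]\label{lem:cardinal}
Let $d\ge2$, and let $u_1,\dots,u_k$ be independent and uniform on $[-\frac12,\frac12]^d$. There are polynomials $P_i$ of degree less than $k$ with $P_i(u_j)=\one\{i=j\}$ and
\[
\PP\big(\|P_i\|_1>x\mid u_i\big)\le C^kk!\,x^{-d}\qquad(x>0).
\]
\end{lemma}
\begin{proof}
Order the vectors $u_j-u_i$, $j\ne i$, as $z_1,\dots,z_{k-1}$, with lengths $R_1\le\dots\le R_{k-1}\le\sqrt d$. The affine function $1-\langle u-u_i,z_j\rangle/R_j^2$ is $1$ at $u_i$ and $0$ at $u_i+z_j$, and it has norm at most $C/R_j$. The product of these functions is a cardinal polynomial, which settles $k\le2$.

For $k\ge3$, let $\vartheta$ be the angle between $z_1$ and $z_2$. The dual basis of $z_1,z_2$ in their span has lengths $1/(R_j\sin\vartheta)$. So the first two factors may be replaced by a single affine function of norm at most $C/(R_1\sin\vartheta)$. Take the better choice, and bound the minimum by a weighted geometric mean:
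\[
\|P_i\|_1\le C^kR_1^{-1}(\sin\vartheta)^{-1/4}R_2^{1/4}\prod_{j\ge2}R_j^{-1}.
\]
Use polar coordinates and integrate over $R_1$ first. The probability in question is at most
\[
C^kk!\,x^{-d}\int_0^\pi(\sin\vartheta)^{d-2-d/4}d\vartheta\int_{R_2\le\dots\le R_{k-1}\le\sqrt d}R_2^{d/4}\prod_{j\ge2}\frac{dR_j}{R_j}.
\]
The first integral is finite for $d\ge2$. The second equals $(4/d)^{k-2}d^{d/8}$.
\end{proof}

\subsection{Hiding bumps in a random background}
Let $\phi$ be smooth, positive on $(-1,1)$ and zero elsewhere, with $\int\phi^4=1$. Let $B_\omega(u)=\sum_\nu\omega_\nu u^\nu$, where the $\omega_\nu$ are independent with density $\phi^4$. Each derivative of this power series is uniformly bounded on the cell. Let $\chi$ be a smooth cutoff supported inside the cell and equal to $1$ on $[-\frac14,\frac14]^d$.

For an integer $1/h$, divide this inner cube into subcubes $I$ of side $h/2$. Let $\theta_I$ be a copy of a fixed nonzero smooth bump with values in $[0,1]$, rescaled to have support inside $I$. Independently in each cell, set
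\[
f=r^\beta\chi\Big(B_\omega+t\sum_I\xi_I\theta_I\Big),\qquad f'=r^\beta\chi\Big(B_{\omega'}+t\sum_I\xi'_I\theta_I\Big).
\]
Here $t\le h^\beta$, $h\ge r^{\beta-1}$, and the amplitudes $\xi_I,\xi'_I\in[-1,1]$ are independent of the backgrounds. These functions have the required bounds. We use either a \emph{shared} background, $\omega'=\omega$, or two \emph{independent} backgrounds.

Fix the design. For a shared background, take the $P_i$ of Lemma \ref{lem:cardinal} relative to all $k$ points. For independent backgrounds, take them within each sample, and let $\omega$ below stand for both coefficient sequences. Let $\Gamma_I$ and $\Gamma'_I$ be the sums of $\|P_i\|_1$ over the points in $I$ of the first and second sample. Let $\Gamma=\sum_i\|P_i\|_1$. Note that $\|P_i\|_1\ge1$.

By interpolation, the bumps change the observed heights exactly as a shift of $\omega$ by
\[
v=\sum_I(\xi_Iv_I+\xi'_Iv'_I),\qquad\|v_I\|_1\le t\Gamma_I,\quad\|v'_I\|_1\le t\Gamma'_I .
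\]
Here $v_I$ is the coefficient vector of $t\sum_i\theta_I(u_i)P_i$, summed over the first sample, and $v'_I$ is defined likewise. The observations are thus a function of the design, $\tilde\omega=\omega+v$ and the marks. Coefficients of degree at least $k$ are not shifted, and we condition on them. Given the amplitudes, the remaining coordinates of $\tilde\omega$ and the marks have joint density $\Phi^4$, where
\[
\Phi=\prod_\nu\phi(\tilde\omega_\nu-v_\nu)\prod_{i=1}^kq_i^{1/4}
\]
and $q_i\in[\frac14,\frac34]$ is the probability of the $i$th mark. For derivatives of total order at most $d+1$,
\begin{equation}\label{eq:deriv}
\Big\|\prod_I\partial_{\xi_I}^{\alpha_I}\partial_{\xi'_I}^{\alpha'_I}\Phi\Big\|_{L^4}\le C^k\prod_I(t\Gamma_I)^{\alpha_I}(t\Gamma'_I)^{\alpha'_I}.
\end{equation}
To see this, note that each partial derivative of bounded order of the first product has bounded $L^4$ norm, whatever the number of coordinates. A directional derivative along $v_I$ therefore costs $C\|v_I\|_1$. Next, $q_i$ is a smooth function of the slope at the $i$th point. For fixed $\tilde\omega$ this slope is affine in the amplitudes, and its derivative in $\xi_I$ is at most
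\[
Cr^{\beta-1}\big(\|v_I\|_1+th^{-1}\one\{\Gamma_I>0\}\big)\le Ct\Gamma_I .
\]
The same holds for $\xi'_I$, and the Leibniz rule proves \eqref{eq:deriv}.

\begin{lemma}[Equal and independent signs]\label{lem:signs}
Let the $\xi_I$ be independent uniform signs. Compare $\xi'=\xi$ with $\xi'$ an independent copy of $\xi$. Given the design, the squared Hellinger distance between the observations in a cell is at most
\[
C^k\sum_I\min(1,t\Gamma_I)^2\min(1,t\Gamma'_I)^2 .
\]
\end{lemma}
\begin{proof}
If $I$ does not contain points of both samples, $\Phi$ depends on at most one of $\xi_I,\xi'_I$, so their coupling is irrelevant. Change the coupling in the other subcubes one at a time. There are at most $k$ of them. By the triangle inequality and convexity, it suffices to treat one subcube with all other signs fixed.

Let $\partial$ and $\partial'$ now denote the differences between the values $+1$ and $-1$ of $\xi_I$ and of $\xi'_I$. Let $\bar\Phi$ be the largest of the four values of $\Phi$. The two mixture densities differ by $\frac14\partial\partial'(\Phi^4)$, and the independent mixture is at least $\bar\Phi^4/4$. Differentiating the fourth power of the bilinear interpolant of the four values gives
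\[
|\partial\partial'(\Phi^4)|\le4\bar\Phi^3|\partial\partial'\Phi|+12\bar\Phi^2\max|\partial\Phi|\max|\partial'\Phi|.
\]
The squared Hellinger distance is at most the $\chi^2$ divergence. By the Cauchy--Schwarz inequality and $\|\bar\Phi\|_4^4\le4$, the latter is at most a constant times
\[
\|\partial\partial'\Phi\|_4^2+\big\|\max|\partial\Phi|\big\|_4^2\,\big\|\max|\partial'\Phi|\big\|_4^2 .
\]
Bound each difference either by the triangle inequality or by integrating \eqref{eq:deriv}.
\end{proof}

We must average such bounds over the design. For a constant $C_*$ independent of $\Lambda$, define the weighted measure $\PP_*(F)=\E[C_*^k\one_F]$. For small $\Lambda$, the Poisson weights $\Lambda^k/k!$ absorb the factor $C^kk!$ of Lemma \ref{lem:cardinal}. Union bounds give
\begin{equation}\label{eq:tails}
\PP_*(\Gamma>x)\lesssim x^{-d},\qquad\PP_*(\text{two points share a subcube})\lesssim h^d .
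\end{equation}
Total variation and squared Hellinger distance are subadditive over the $r^{-d}\asymp n$ independent cells. It thus suffices to make either of them at most $c/n$ in one cell, with $c$ small.

\subsection{The three constructions}
\paragraph{Case $d\ge3$ and $p<2$} The function $|x|^p$ is not a polynomial on $[-1,1]$. So some signed measure on this interval annihilates $1,x,\dots,x^d$ but not $|x|^p$. Its normalized positive and negative parts are probability laws with equal moments up to order $d$ and different $p$th absolute moments.

Take a shared background and $h=1$, so that each cell has one bump. Put $\xi=0$, and draw $\xi'$ from one of these two laws. By \eqref{eq:deriv} and H\"older's inequality, $\|\partial_{\xi'}^{d+1}\Phi^4\|_{L^1}\le C^k(t\Gamma)^{d+1}$. The Taylor polynomial of degree $d$ in $\xi'$ has the same mean under both laws. Hence the conditional total variation is at most $C^k\min(1,t\Gamma)^{d+1}$. By \eqref{eq:tails}, its expectation is $O(t^d)$, so we may take $t=cn^{-1/d}$.

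By \eqref{eq:flat} and the law of large numbers, $\CD_p/(r^\beta t)$ converges in probability to different constants under the two priors. Thus $\mathcal R_n\gtrsim n^{-(\beta+1)/d}$.

\paragraph{Case $d\ge3$ and $p=2$} Take a shared background, $t=h^\beta$, and the two priors of Lemma \ref{lem:signs}. With equal signs the manifolds coincide. With independent signs, $\CD_2\gtrsim r^\beta t$ with probability tending to one. The bound in Lemma \ref{lem:signs} vanishes unless two points share a subcube, and it is at most $C^k\min(1,t\Gamma)^4$. By \eqref{eq:tails}, its expectation is at most a constant times
\[
t^4\int_0^{1/t}x^3\min(h^d,x^{-d})\,dx\lesssim
\begin{cases}t^3,&d=3,\\ t^4\log(1/t),&d=4,\\ h^{4\beta+d-4},&d\ge5.\end{cases}
\]
We may therefore take $t$ of order $n^{-1/3}$, $(n\log n)^{-1/4}$ and $n^{-\beta/(4\beta+d-4)}$, respectively. In each case $h\ge r^{\beta-1}$, and $\mathcal R_n\gtrsim r^\beta t$ gives the claim.

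\paragraph{Case $d=2$} Take independent backgrounds, $t=h^\beta$, and again the priors of Lemma \ref{lem:signs}. Let $k_1$ be the number of proposals of the first sample in the cell. We have
\[
\min(1,t\Gamma_I)^2\le k_1\sum_{i}\one\{u_i\in I\}\min(1,t\|P_i\|_1)^2,
\]
where the sum is over that sample. Lemma \ref{lem:cardinal} therefore gives
\[
\E\big[C^{k_1}\min(1,t\Gamma_I)^2\big]\lesssim h^2t^2\log(1/t).
\]
The same holds for the second sample, whose design is independent. Summing over the $h^{-2}$ subcubes, the squared Hellinger distance in a cell is $O(h^{4\beta+2}\log^2(1/t))$. We may thus take $h\asymp(n\log^2n)^{-1/(4\beta+2)}$, so that $h\ge r^{\beta-1}$ and
\[
t^2\asymp(n\log^2n)^{-\beta/(2\beta+1)} .
\]

It remains to separate the targets. Fix $u\in[-\frac14,\frac14]^2$ and let $N=B_\omega(u)-B_{\omega'}(u)$. The constant term $\omega_0-\omega'_0$ has a continuous density that is positive on $(-2,2)$. The remaining terms are independent of it, and their sum has absolute value at most $2((4/3)^2-1)=14/9$. So $N$ has density at least $c$ on $[-b,b]$, where $b=1/9$. For $0\le s\le b/2$, convexity of $|\cdot|^p$ gives
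\[
\E\big(|N+s|^p+|N-s|^p-2|N|^p\big)\ge\frac{2c}{p+1}\Big((b+s)^{p+1}+(b-s)^{p+1}-2b^{p+1}\Big)\gtrsim s^2 .
\]
With equal signs, $r^{-\beta}(f-f')$ equals $N$ at $u$. With independent signs it equals $N$ with probability $1/2$, and each of $N\pm2t\theta_I(u)$ with probability $1/4$, where $I\ni u$. Outside the inner cube the priors agree. Hence the mean of $r^{-\beta p}\int|f-f'|^p$ is a positive constant under the first prior, and is larger by at least $ct^2$ under the second.

This quantity is an average of order $n$ independent bounded terms, so its standard deviation is $O(n^{-1/2})=o(t^2)$. The relative error in \eqref{eq:flat} is also $o(t^2)$. The values of $\CD_p$ are therefore separated by $cr^\beta t^2$ with probability tending to one. Since $t^2\gtrsim n^{-\gamma}/\log n$, Theorem \ref{thm:lower} follows. \qed

\section{Proof for Theorem \ref{thm:limits}}
\begin{proof}
For the upper bounds, evaluate the target at $(\hM,\hM')$, or return zero if a fit does not exist. By Lemmas \ref{lem:fit} and \ref{lem:geometry}(i), replacing a manifold by its fit moves each point by $O(r^\beta)$ and multiplies the uniform measure by $1+O(r^\beta)$. This needs neither closeness nor uniform sampling. The risk is $O((\log n/n)^{\beta/d})$ in all three cases. We turn to the lower bounds.

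(i) Let $M=M_0$. Let $M'$ be either $M_0$ or $M_0$ with one smooth bump of width $s=cn^{-1/d}$ and height $s^\beta$. The laws of the data are within $O(ns^d)\le1/4$ in total variation. The Hausdorff distances differ by at least a constant times $s^\beta$.

(ii) Fix $\alpha>0$ and an integer $J>1/(d\alpha)$. By linear independence of monomials, there is a finitely supported signed measure $\sigma$ on $[1,2]$ with
\[
|\sigma|([1,2])=1,\qquad\sigma([1,2])\ne0,\qquad\int z^j\,d\sigma(z)=0\quad(1\le j\le J).
\]
Let $M=M_0$, sampled uniformly. Divide $[0,1]^d$ into cells of side $s\asymp n^{-1/d-\alpha}$, and draw $z\sim|\sigma|$ independently for each cell. Under the first prior, $M'$ has a bump of width $s$ and height $s^\beta$ in the cells with $\sigma(\{z\})>0$. Under the second, it has one in the cells with $\sigma(\{z\})<0$.

Generate proposals as in Appendix \ref{app:lower}. Accept them with probability $z/2$ inside a cell and $1/2$ elsewhere, and reveal only the accepted points. Their density with respect to $\mu_{M'}$ is between $1/3$ and $3$.

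Condition on the proposals, and consider a cell with at most $J$ of them. If none is accepted, the bump is not seen, and this event has the same probability under both priors. The probability of any nonempty acceptance pattern is a polynomial in $z$ of degree at most $J$ with no constant term. It has equal integrals against the positive and negative parts of $\sigma$. So the joint probability of this pattern and of the presence or absence of the bump is the same under both priors.

The laws of the data thus agree unless some cell has more than $J$ proposals. This has probability $O(n(ns^d)^J)=o(1)$. The proportions of cells with a bump converge to different constants. By \eqref{eq:flat}, with $s$ in place of $r$, the risk is at least $c_\alpha n^{-\beta/d-\beta\alpha}$. Since $\alpha$ is arbitrary, the claim follows.

(iii) In $\R^{d+1}\times\R^{d+1}$, let $M=S^d\times\{0\}$ and $M'=\{0\}\times S^d$. Compare this pair with the one in which the second sphere has a smooth inward dent of width $s=cn^{-1/d}$ and depth $s^\beta$. As in (i), the laws of the data are within $1/4$. For $x\in M$ and $y\in M'$ we have $\|x-y\|^2=1+\|y\|^2$. The dent therefore lowers $\dist(x,M')$ by a constant times $s^\beta$ for every $x$, and it does not increase $D_p(M',M)$. The targets differ by at least $cs^\beta$.
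\end{proof}

\end{document}
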